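\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\opt}{\mathrm{OPT}_k}
\newcommand{\cp}{\mathrm{CP}_k}

\title{Sharp rounding for Bayesian experimental design\\
using fixed-size determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian experimental design asks for $k$ out of $n$ vectors in $\R^d$ which,
together with a prior precision matrix $A$, make the posterior covariance of a
linear model small. Derezi\'nski, Liang and Mahoney obtained
$(1+\epsilon)$-approximations for the A-, C-, D- and V-criteria when
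$k=\Omega(\frac{d_A}{\epsilon}+\frac{\log1/\epsilon}{\epsilon^2})$, where
$d_A\le d$ is the effective dimension. We prove that the standard convex
relaxation can be rounded with a loss of at most $k/(k-m)$, where
$m=\min\{d-1,d_A+1\}$, for every $k>m$. This removes the second term from the
budget and gives the first term its optimal leading constant for this
relaxation. The result is new even without a prior: it shows that the
integrality gap of A-optimal design without repetitions is exactly $k/(k-d+1)$
for all $k\ge d$. We also show that a budget of $O((d_A+1)/\epsilon^2)$
suffices for the E- and G-criteria, and that for the A- and C-criteria the order
$d_A/\epsilon$ cannot be improved unless $\mathrm P=\mathrm{NP}$. The main tool
is a matrix inequality for regularized determinantal point processes
conditioned on their size.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n\in\R^d$ describe $n$ possible experiments, and let $X$ be the
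matrix with rows $x_i^\top$. Experiment $i$ reveals the inner product of $x_i$
with an unknown parameter, plus independent standard Gaussian noise. The
parameter has a Gaussian prior with precision matrix $A\succeq0$, and $A=0$ is
the classical setting. For $S\subseteq[n]$ and $w\in[0,1]^n$ we write
\[
\Sigma_S=\sum_{i\in S}x_ix_i^\top,\qquad \Sigma_w=\sum_iw_ix_ix_i^\top,\qquad
M_S=A+\Sigma_S,\qquad M_w=A+\Sigma_w .
\]
We put $\Sigma_X=X^\top X$ and assume $A+\Sigma_X\succ0$. After the experiments
in $S$, the posterior covariance is $M_S^{-1}$. Its size is measured by a
criterion $f_A(\Sigma_S)$. With $M=A+\Sigma$, the usual choices are:
\begin{enumerate}\itemsep0pt
\item A-optimality: $f_A(\Sigma)=\tr(M^{-1})$;
\item C-optimality: $f_A(\Sigma)=c^\top M^{-1}c$ for a given vector $c$;
\item D-optimality: $f_A(\Sigma)=\det(M)^{-1/d}$;
\item V-optimality: $f_A(\Sigma)=\frac1n\tr(XM^{-1}X^\top)$;
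\item E-optimality: $f_A(\Sigma)=\|M^{-1}\|$;
\item G-optimality: $f_A(\Sigma)=\max_ix_i^\top M^{-1}x_i$.
\end{enumerate}
The value is $+\infty$ if $M$ is singular. For $\gamma>0$, all six criteria satisfy
\begin{equation}\label{eq:mono}
A+\Sigma'\succeq\gamma(A+\Sigma)\quad\Longrightarrow\quad
f_A(\Sigma')\le f_A(\Sigma)/\gamma .
\end{equation}

\noindent\textbf{The design problem.} Given $X$, $f_A$ and $k\in[n]$, minimize
$f_A(\Sigma_S)$ over sets of size $k$. No experiment may be repeated. The
minimum is denoted by $\opt$.

\smallskip
\noindent\textbf{The relaxation.} A \emph{fractional design} is a vector
$w\in[0,1]^n$ with $\sum_iw_i=k$ and $M_w\succ0$. Let $\cp\le\opt$ be the
infimum of $f_A(\Sigma_w)$ over fractional designs. This is a convex program.

\smallskip
Derezi\'nski, Liang and Mahoney \cite{DLM} organize the subject around two
questions, and we follow them.

\smallskip
\noindent\textbf{Question 1:} How well can $\opt$ be bounded from $\Sigma_X$ alone?

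\noindent\textbf{Question 2:} For which $k$ can $\opt$ be approximated
efficiently within $1+\epsilon$?

\smallskip
Their answers, and ours, depend on the number of directions in which the data
outweigh the prior.

\begin{definition}
The effective dimension of $\Sigma\succeq0$ is
$d_A(\Sigma)=\tr(\Sigma(A+\Sigma)^{-1})$. We abbreviate $d_A=d_A(\Sigma_X)$ and
$d_w=d_A(\Sigma_w)$.
\end{definition}

Since $d_A(\Sigma)=d-\tr(A(A+\Sigma)^{-1})$ is monotone in $\Sigma$, we have
$d_w\le d_A\le d$. Our answer to Question~1 is the following.

\begin{theorem}\label{t:q1}
Let $f_A$ be the A-, C-, D- or V-criterion, and let $d_*=d_A(\frac kn\Sigma_X)$.
If $k>d_*+1$, then
\[
\opt\le\frac{k}{k-d_*-1}\cdot f_A\big(\tfrac kn\Sigma_X\big).
\]
\end{theorem}

The factor in \cite{DLM} is $1+8d_*/k+8\sqrt{\ln(k/d_*)/k}$, for $k\ge4d_*$. It
is obtained by sampling from a regularized determinantal point process (DPP)
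with weights $p\in[0,1]^n$, which satisfies
\begin{equation}\label{eq:intro}
\E\big[M_S^{-1}\big]\preceq M_p^{-1}.
\end{equation}
The size of that sample is random. The square-root term pays for keeping its
mean several standard deviations below $k$. In Section~\ref{s:dpp} we show that
this margin is unnecessary: \eqref{eq:intro} remains true after conditioning on
$|S|=k$, as soon as the mean size is at most $k-1$. We also show that, with
suitably recalibrated sampling weights, \eqref{eq:intro} holds for sets of size
$k$ whenever $\sum_ip_i=k-d+1$. These two facts give our main result.

\begin{theorem}[Main result]\label{t:q2}
Let $f_A$ be the A-, C-, D- or V-criterion, and let $m=\min\{d-1,\ d_A+1\}$. For
every $k>m$,
\[
\opt\le\frac{k}{k-m}\cdot\cp .
\]
For any $\delta>0$, a set of size $k$ meeting this bound up to a factor
$1+\delta$ can be found in deterministic polynomial time. In particular, there
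is a $(1+\epsilon)$-approximation algorithm whenever
\[
k\ge\big(1+\tfrac1\epsilon\big)\cdot\min\{d,\ d_A+2\}.
\]
\end{theorem}

\begin{remark}
For the A- and C-criteria, the ratio $\opt/\cp$ can approach $k/(k-d_A+1)$
(Section~\ref{s:lower}). Hence $d-1$ cannot be decreased, and $d_A+1$ cannot be
decreased by more than $2$. In particular, the integrality gap of classical
A-optimal design without repetitions equals $k/(k-d+1)$ for all $k\ge d$. This
value was known for $k=d$, and when repetitions are allowed \cite{NST}.
\end{remark}

Part of our analysis remains valid when the prior is replaced by an indefinite
matrix. This lets us control the smallest eigenvalue, and so extend the use of
the effective dimension to the two criteria not covered in \cite{DLM}.

\begin{theorem}\label{t:spectral}
Let $w$ be a fractional design, and suppose that $\bar d=\max\{d_w,1\}<k+1$.
Then some set $S$ of size $k$ satisfies
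\[
M_S\succeq\frac{\big(\sqrt{k+1}-\sqrt{\bar d}\,\big)^2}{k}\cdot M_w .
\]
For $\epsilon\in(0,1]$ and $k\ge12\max\{d_A,1\}/\epsilon^2$, each of the six
criteria has a deterministic polynomial time $(1+\epsilon)$-approximation
algorithm.
\end{theorem}

Finally, no other efficient method can improve the order of the budget in
Theorem~\ref{t:q2}, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{t:hard}
There is a constant $\kappa>0$ such that, for every fixed
$\epsilon\in(0,\kappa)$, it is NP-hard to approximate Bayesian A-optimal or
C-optimal design within $1+\epsilon$, even on instances with
$k\ge\kappa d/\epsilon\ge\kappa d_A/\epsilon$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{r||c|c|l}
&Criteria&Bayesian&Sufficient budget $k$\\\hline\hline
\cite{ALSW}&A,C,D,E,G,V&yes&$O(d/\epsilon^2)$\\
\cite{NST}&A,D&no&$O(d/\epsilon+\epsilon^{-2}\log\frac1\epsilon)$\\
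\cite{DLM}&A,C,D,V&yes&$O(d_A/\epsilon+\epsilon^{-2}\log\frac1\epsilon)$\\
\cite{LZ}&A,D&no&$O(d/\epsilon)$\\\hline
\textbf{Theorem \ref{t:q2}}&A,C,D,V&yes&$(1+1/\epsilon)\min\{d,d_A+2\}$\\
\textbf{Theorem \ref{t:spectral}}&A,C,D,E,G,V&yes&$12\max\{d_A,1\}/\epsilon^2$
\end{tabular}
\caption{Budgets for a $(1+\epsilon)$-approximation without repetitions.}
\label{tab}
\end{table}

Running times count arithmetic operations, in addition to one approximate
solution of the relaxation. We have not optimized them, and our deterministic
rounding is slower than the sampler of \cite{DLM}.

\section{Related work}

We begin with bounds of the kind in Question~1. Avron and Boutsidis \cite{AB}
obtained the factor $k/(k-d+1)$ for classical A-optimality. Derezi\'nski and
Warmuth \cite{DW} extended it to ridge priors, with $d_A$ in place of $d$. Their
bound uses the unscaled effective dimension and compares with the larger
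quantity $f_{\frac knA}(\frac kn\Sigma_X)$. Both restrictions were removed in
\cite{DLM}, at the price of the square-root term that Theorem~\ref{t:q1}
eliminates.

Most work on Question~2 rounds the convex relaxation (Table~\ref{tab}).
Allen-Zhu, Li, Singh and Wang \cite{ALSW} treat all six criteria by regret
minimization. Nikolov, Singh and Tantipongpipat \cite{NST} introduced
proportional volume sampling, and showed that the relaxation needs
$k=\Omega(d/\epsilon^2)$ for E-optimality. Their method was adapted to priors in
\cite{DLM} and \cite{Tan}. Lau and Zhou \cite{LZ} removed the term
$\epsilon^{-2}\log\frac1\epsilon$ for classical A- and D-optimality by a
randomized exchange algorithm. Their rounding theorem uses the ambient
dimension and assumes $\epsilon\le1/200$, so it does not cover budgets near or
below $d$. For D-optimality they also obtain the ratio $k/(k-d-1)$ by local
search, following \cite{MSTX}. The ratio $e$ of Singh and Xie \cite{SX} for
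classical D-optimality remains better than ours when $k$ is close to $d$.

More is known when repetitions are allowed, which is the special case where each
vector appears $k$ times. Lau, Wang and Zhou \cite{LWZ} use interlacing
polynomials to obtain the ratios $k/(k-d+1)$, $k/(\sqrt k-\sqrt{d-1})^2$ and
$k((k-d)!/k!)^{1/d}$ for classical A-, E- and D-optimality. They ask how to
apply the method without repetitions. Theorems~\ref{t:q2} and~\ref{t:spectral}
answer this with the same ratio for A-optimality, and with
$k/(\sqrt{k+1}-\sqrt d)^2$ for E-optimality. We do not match their ratio for
D-optimality. Poinas and Bardenet \cite{PB} condition a Bayesian process with
repetitions on its size. For an invertible prior their A-optimality ratio is
$k^d(k-d)!/k!$, which is close to $1$ only when $k\gg d^2$.

The family of distributions we use is not new: it consists of the processes of
\cite{DLM} conditioned on their size, and for $A=0$ it appears in \cite{NST}.
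Rhee \cite{Rhee} studies the case of uniform weights in order to debias ridge
regression, and gives identity \eqref{eq:gen} in that case. Darroch's theorem on
the mode of a sum of Bernoulli variables \cite{Dar}, a version of which we use,
was applied to the sampling of fixed-size DPPs in \cite{DCV}. Interlacing
families are due to Marcus, Spielman and Srivastava \cite{MSS}, and were extended
to strongly Rayleigh measures in \cite{AO}. Earlier hardness results concern
classical A-optimality at $k=d$ \cite{NST} and exact optimization with a ridge
prior \cite{Li}.

\section{A regularized determinantal point process of fixed size}\label{s:dpp}

Throughout, $1\le k\le n$. We write $\lambda^S=\prod_{i\in S}\lambda_i$, and
$e_j$ is the $j$th elementary symmetric polynomial.

\begin{definition}
For $\lambda\in(0,\infty)^n$ and a $d\times d$ matrix $H$, let
\[
Z(H)=\sum_{|S|=k}\lambda^S\det(H+\Sigma_S).
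\]
If $Z(A)>0$, then $\mathrm{DPP}_k^\lambda(X,A)$ is the distribution on sets of
size $k$ with $\Pr(S)=\lambda^S\det(M_S)/Z(A)$.
\end{definition}

For $\lambda_i=p_i/(1-p_i)$, this is the regularized DPP of \cite{DLM} with
weights $p$, conditioned on $|S|=k$. We also need the distribution without the
determinant, known as conditional Poisson sampling. Let
$\nu_r(S)=\lambda^S/e_r(\lambda)$ for $|S|=r$, and let
$\pi^{(r)}_i(\lambda)=\Pr_{\nu_r}(i\in S)$. This section proves the following
theorem.

\begin{theorem}\label{t:dpp}
Let $p\in(0,1)^n$ satisfy $M_p\succ0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\lambda_i=p_i/(1-p_i)$ for all $i$, and $\sum_ip_i+d_A(\Sigma_p)\le k-1$;
\item[(b)] $k\ge d$ and $p=\pi^{(k-d+1)}(\lambda)$.
\end{enumerate}
Then $Z(A)>0$, and $S\sim\mathrm{DPP}_k^\lambda(X,A)$ satisfies
\begin{equation}\label{eq:main}
\E\big[M_S^{-1}\big]\ \preceq\ \frac1{Z(A)}\sum_{|S|=k}\lambda^S\adj(M_S)
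\ \preceq\ M_p^{-1}.
\end{equation}
\end{theorem}

The first inequality in \eqref{eq:main} is immediate, because the adjugate
$\adj(M_S)$ is positive semidefinite and equals $\det(M_S)M_S^{-1}$ when $M_S$ is
invertible. For the second we fix $c\ne0$ and use
\begin{equation}\label{eq:rankone}
\det(M+ycc^\top)=\det(M)+y\,c^\top\adj(M)c .
\end{equation}
In case (a), we express $Z$ as a coefficient of a real-rooted polynomial and
compare neighboring coefficients. In case (b), we show that normalized inclusion
probabilities are monotone and apply negative association.

\subsection{Conditioning above the mean}

For $q\in\R^N$, define $a_j(q)$ by
$\prod_l(1+(t-1)q_l)=\sum_ja_j(q)t^j$. For a symmetric matrix $K$ we let $a_j(K)$
be $a_j$ of its eigenvalues, that is, the coefficient of $t^j$ in
$\det(I+(t-1)K)$.

\begin{lemma}\label{l:gen}
For any complex $d\times d$ matrix $H$, any $W\subseteq[n]$ and any
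$t\in\mathbb C$ with all $1+\lambda_it\ne0$,
\begin{equation}\label{eq:gen}
\sum_{J\subseteq W}t^{|J|}\lambda^J\det(H+\Sigma_J)=
\prod_{i\in W}(1+\lambda_it)\cdot
\det\Big(H+\sum_{i\in W}\frac{\lambda_it}{1+\lambda_it}x_ix_i^\top\Big).
\end{equation}
Suppose further that $\lambda_i=p_i/(1-p_i)$, and that $H$ is real symmetric with
$H+\Sigma_p\succ0$. Put $D=\diag(p)$, $Y=(D-D^2)^{1/2}X$ and
$K_H=D+Y(H+\Sigma_p)^{-1}Y^\top$. Then $K_H\succ0$ and
\begin{equation}\label{eq:kernel}
Z(H)=\frac{\det(H+\Sigma_p)}{\prod_i(1-p_i)}\,a_k(K_H),\qquad
\tr K_H\le\sum_ip_i+\tr\big(\Sigma_p(H+\Sigma_p)^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $F(u)=\det(H+\sum_{i\in W}u_ix_ix_i^\top)$ is affine in each $u_i$.
Hence
\[
F(u)=\sum_{J\subseteq W}\det(H+\Sigma_J)\prod_{i\in J}u_i
\prod_{i\in W\setminus J}(1-u_i).
\]
Substituting $u_i=\lambda_it/(1+\lambda_it)$ gives \eqref{eq:gen}.

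Now take $W=[n]$ and $s=t-1$. Then $(1-p_i)(1+\lambda_it)=1+sp_i$ and
$u_i=p_i+sp_i(1-p_i)/(1+sp_i)$. So the right side of \eqref{eq:gen}, multiplied
by $\prod_i(1-p_i)$, equals
\[
\det(I+sD)\det\big(H+\Sigma_p+sY^\top(I+sD)^{-1}Y\big)
=\det(H+\Sigma_p)\det(I+sK_H),
\]
by the identity $\det(I+PQ)=\det(I+QP)$. Comparing coefficients of $t^k$ gives
the formula for $Z(H)$. Finally $K_H\succeq D\succ0$, and the trace bound follows
from $Y^\top Y\preceq\Sigma_p$.
\end{proof}

For $H=A$, the matrix $K_H$ is the correlation kernel found in \cite{DLM}, and
$a_j(K_A)$ is the probability that their sample has size $j$. For indefinite $H$
the eigenvalues of $K_H$ may exceed $1$, so the next lemma allows this. When all
$q_l\le1$, part (ii) follows from Darroch's theorem \cite{Dar}. The proof is in
Appendix~\ref{a:proofs}.

\begin{lemma}\label{l:coef}
Let $k\ge1$, and let $q$ be a nonnegative vector with sum $\mu$.
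\begin{enumerate}
\item[(i)] If $\mu<k+1$ and $q$ has at least $k$ positive entries, then $a_k(q)>0$.
\item[(ii)] If $\mu\le k-1$, then $a_k(q)\le a_{k-1}(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:dpp}(a)]
Let $K=K_A$ have eigenvalues $q_1,\dots,q_n>0$ and orthonormal eigenvectors
$u_1,\dots,u_n$. By \eqref{eq:kernel} we have $\sum_jq_j\le k-1$. So $a_k(K)>0$
by Lemma~\ref{l:coef}(i), and $Z(A)>0$.

Let $K(y)=K_{A+ycc^\top}$. Its derivative at $y=0$ is $-zz^\top$, where
$z=YM_p^{-1}c$. Jacobi's formula gives
\[
\frac{d}{dy}\Big|_{y=0}\det\big(I+(t-1)K(y)\big)
=-(t-1)\sum_j(u_j^\top z)^2\prod_{l\ne j}\big(1+(t-1)q_l\big).
\]
Write $q_{-j}$ for $q$ with its $j$th entry deleted. Taking the coefficient of
$t^k$ and applying Lemma~\ref{l:coef}(ii) to each $q_{-j}$, we get
\[
\frac{d}{dy}\Big|_{y=0}a_k(K(y))
=\sum_j(u_j^\top z)^2\big(a_k(q_{-j})-a_{k-1}(q_{-j})\big)\le0 .
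\]
By \eqref{eq:rankone} and \eqref{eq:kernel}, it follows that
\begin{align*}
\frac1{Z(A)}\sum_{|S|=k}\lambda^Sc^\top\adj(M_S)c
&=\frac d{dy}\Big|_{y=0}\log Z(A+ycc^\top)\\
&=c^\top M_p^{-1}c+\frac d{dy}\Big|_{y=0}\log a_k(K(y))\ \le\ c^\top M_p^{-1}c.
\qedhere
\end{align*}
\end{proof}

\subsection{Calibrating at a smaller size}

In case (b) the weights $\lambda$ produce the marginals $p$ at size $k-d+1$, but
we sample at size $k$. The extra $d-1$ places ensure that index $i$ still has
probability at least $p_i$ after any $d-1$ other indices have been forced into
the sample.

\begin{lemma}\label{l:monotone}
Assume (b), and let $\rho(R)=\Pr_{\nu_k}(R\subseteq S)/p^R$. Then
$1\le\rho(T)\le\rho(R)$ whenever $T\subseteq R$ and $|R|\le d$.
\end{lemma}

\begin{proof}
For $W\subseteq[n]$ and $1\le j\le|W|+1$, put
$h_j(W)=e_j(\lambda_W)/e_{j-1}(\lambda_W)$. Newton's inequalities give
$e_{j-1}^2\ge e_je_{j-2}$, where $e_{-1}=0$. Thus $h_j(W)$ is nonincreasing in
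$j$. It is also nondecreasing in $W$, because for $l\notin W$,
\[
h_j(W\cup\{l\})=\frac{e_j(\lambda_W)+\lambda_le_{j-1}(\lambda_W)}
{e_{j-1}(\lambda_W)+\lambda_le_{j-2}(\lambda_W)}\ge h_j(W).
\]
Let $|T|\le d-1$ and $i\notin T$. Given $T\subseteq S$, the set $S\setminus T$ is
a conditional Poisson sample of size $k-|T|$ from $[n]\setminus T$. Therefore
\[
\Pr_{\nu_k}(i\in S\mid T\subseteq S)
=\frac{\lambda_i}{\lambda_i+h_{k-|T|}([n]\setminus(T\cup\{i\}))}
\ge\frac{\lambda_i}{\lambda_i+h_{k-d+1}([n]\setminus\{i\})}=p_i .
\]
This says that $\rho(T\cup\{i\})\ge\rho(T)$. Also $\rho(\emptyset)=1$.
\end{proof}

The approximate independence condition of \cite{NST} compares $\rho(T)$ with
$\rho(R)$ for \emph{all} sets of sizes $d-1$ and $d$. Lemma~\ref{l:monotone}
compares only nested sets. This turns out to be enough, because of the following
known fact.

\begin{lemma}[Negative association; {\cite[Theorem 6.5]{Lyons}}, after \cite{FM}]
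\label{l:na}
Let $(v_e)_{e\in\mathcal E}$ be a finite family that spans $\R^d$. Draw a
$d$-element set $B\subseteq\mathcal E$ with probability proportional to
$\det(V_B)^2$, where $V_B$ has columns $v_e$, $e\in B$. Then any two
nondecreasing functions of $B$ that depend on disjoint subsets of $\mathcal E$
have nonpositive covariance.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:dpp}(b)]
Write $A=\sum_{j=1}^db_jb_j^\top$. Consider the family consisting of
$v_i=\sqrt{p_i}\,x_i$ for $i\in[n]$, the vectors $b_j$, and one further vector
$v_*=c$. By the Cauchy--Binet formula,
\[
\det(M_S+ycc^\top)=\sum_{|B|=d}
\frac{\mathbf 1[B\cap[n]\subseteq S]}{p^{B\cap[n]}}\ y^{\mathbf 1[*\in B]}\det(V_B)^2 .
\]
Average over $S\sim\nu_k$ and compare coefficients of $y$ using
\eqref{eq:rankone}. With $\rho_B=\rho(B\cap[n])$, this gives
\[
\E_{\nu_k}\det(M_S)=\sum_{B\not\ni*}\rho_B\det(V_B)^2,\qquad
\E_{\nu_k}\,c^\top\adj(M_S)c=\sum_{B\ni*}\rho_B\det(V_B)^2 .
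\]
Without the factors $\rho_B$, these two sums equal $\det(M_p)$ and
$c^\top\adj(M_p)c$, which are both positive. As $\rho_B\ge1$, we get $Z(A)>0$.
For $B$ drawn as in Lemma~\ref{l:na}, we also get
\[
\frac1{Z(A)}\sum_{|S|=k}\lambda^Sc^\top\adj(M_S)c
=c^\top M_p^{-1}c\cdot\frac{\E[\rho_B\mid*\in B]}{\E[\rho_B\mid*\notin B]} .
\]
By Lemma~\ref{l:monotone}, $\rho$ agrees on sets of size at most $d$ with the
nondecreasing function $R\mapsto\max\{\rho(T):T\subseteq R,\ |T|\le d\}$. Hence
$\rho_B$ and $\mathbf 1[*\in B]$ have nonpositive covariance, and the last
fraction is at most $1$.
\end{proof}

To use case (b) we need weights with prescribed marginals. Their existence is
classical \cite{CDL}. Appendix~\ref{a:proofs} proves the following quantitative
form.

\begin{lemma}\label{l:calibrate}
Let $p\in[\eta,1-\eta]^n$, with $\eta>0$, have integer sum $r$. Then
$p=\pi^{(r)}(\lambda)$ for some $\lambda\in(0,\infty)^n$. For $\delta\in(0,1)$,
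weights with $\pi^{(r)}(\lambda)\ge p/(1+\delta)$ can be computed in time
polynomial in $n$ and $\log\frac1{\eta\delta}$.
\end{lemma}

\section{Guarantees for fixed-size Bayesian designs}\label{s:guarantees}

We now turn the distribution into an algorithm and prove Theorems~\ref{t:q1},
\ref{t:q2} and~\ref{t:spectral}. As in \cite{NST,LWZ}, the algorithm follows
conditional expectations. Its state is a pair $(U,W)$ of disjoint sets, where $U$
holds the chosen indices and $W$ the undecided ones. The state is
\emph{feasible} if $|U|\le k\le|U|+|W|$. Define
\[
Z_{U,W}(H)=\sum_{J\subseteq W,\ |J|=k-|U|}\lambda^J\det(H+\Sigma_{U\cup J}),
\]
which is zero for infeasible states. Then $Z_{\emptyset,[n]}=Z$, and for
$i\in W$,
\begin{equation}\label{eq:split}
Z_{U,W}=Z_{U,W\setminus\{i\}}+\lambda_iZ_{U\cup\{i\},W\setminus\{i\}} .
\end{equation}
We call the two states on the right the \emph{children} of $(U,W)$. The value
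$Z_{U,W}(H)$ is a coefficient of the polynomial \eqref{eq:gen}, with $H+\Sigma_U$
in place of $H$. So it can be interpolated from $n+1$ determinants. A second
interpolation gives the polynomial $y\mapsto Z_{U,W}(A+yC)$ for any matrix $C$.

\begin{lemma}\label{l:derandomize}
Assume the hypotheses of Theorem~\ref{t:dpp}, and let $f_A$ be the A-, C-, D- or
V-criterion. Given $\lambda$ and $p$, a set $S$ of size $k$ with
$f_A(\Sigma_S)\le f_A(\Sigma_p)$ can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
Fix $C\succeq0$, and let
\[
N_{U,W}=\frac d{dy}\Big|_{y=0}Z_{U,W}(A+yC)
=\sum_{J\subseteq W,\ |J|=k-|U|}\lambda^J\tr\big(C\adj(M_{U\cup J})\big).
\]
Both $N_{U,W}$ and $Z_{U,W}(A)$ are nonnegative and obey the recurrence
\eqref{eq:split}. Hence, if $Z_{U,W}(A)>0$, some child has a positive denominator
and a ratio at most $N_{U,W}/Z_{U,W}(A)$. We start from $(\emptyset,[n])$, where
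the ratio is at most $\tr(CM_p^{-1})$ by \eqref{eq:main}, and always move to such
a child. We end at a state $(S,\emptyset)$ with $|S|=k$, $M_S\succ0$ and
$\tr(CM_S^{-1})\le\tr(CM_p^{-1})$.

The choices $C=I$, $C=cc^\top$ and $C=\frac1n\Sigma_X$ give the A-, C- and
V-criteria. For the D-criterion take $C=M_p$. The AM--GM inequality then gives
$\det(M_pM_S^{-1})^{1/d}\le\frac1d\tr(M_pM_S^{-1})\le1$.
\end{proof}

The next lemma contains both Theorem~\ref{t:q1} and Theorem~\ref{t:q2}. Whenever
we round a fractional design $w$, we first discard the candidates with $w_i=0$,
leaving the function $f_A$ unchanged. At least $k$ candidates remain. Let
$w_{\min}$ be the smallest remaining weight.

\begin{lemma}\label{l:key}
Let $f_A$ be the A-, C-, D- or V-criterion, and let $w$ be a fractional design
with $m_w=\min\{d-1,d_w+1\}<k$. Put $\theta=1-m_w/k$. Then some set $S$ of size
$k$ satisfies
\[
f_A(\Sigma_S)\le f_A(\theta\Sigma_w)\le\frac k{k-m_w}\,f_A(\Sigma_w).
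\]
A set meeting this bound up to a factor $1+\delta$ can be found in time
polynomial in $n$, $d$ and $\log\frac1{\delta w_{\min}}$.
\end{lemma}

\begin{proof}
Let $p=\theta w$. Then $M_p\succeq\theta M_w\succ0$, so the second inequality
follows from \eqref{eq:mono}. If $d=1$, the $k$ largest values of $x_i^2$ give
$\Sigma_S\ge\Sigma_w$, and we are done. Assume $d\ge2$. Then $m_w\ge1$, so
$0<p_i\le1-1/k$.

If $m_w=d_w+1$, then $\sum_ip_i+d_A(\Sigma_p)\le k-m_w+d_w=k-1$. We apply
Lemma~\ref{l:derandomize} in case (a).

If $m_w=d-1$, then $\sum_ip_i=k-d+1$. Lemma~\ref{l:calibrate} provides weights
satisfying (b), and we apply Lemma~\ref{l:derandomize}. For the algorithm, we
compute $\lambda$ with $p'=\pi^{(k-d+1)}(\lambda)\ge p/(1+\delta)$, using
$\eta=w_{\min}/k$. The pair $(\lambda,p')$ satisfies (b) exactly, and
$f_A(\Sigma_{p'})\le(1+\delta)f_A(\Sigma_p)$ by \eqref{eq:mono}.
\end{proof}

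\begin{proof}[Proof of Theorem \ref{t:q1}]
Apply Lemma~\ref{l:key} with all $w_i=k/n$. Then $d_w=d_*$ and $m_w\le d_*+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:q2}]
Every fractional design has $m_w\le m$. Applying Lemma~\ref{l:key} and taking the
infimum over $w$ gives the bound on $\opt$.

For the algorithm, solve the relaxation to within a factor $1+\delta$, and replace
each $w_i$ by $(1-\delta)w_i+\delta k/n$. This costs a factor of at most
$1/(1-\delta)$ and ensures $w_{\min}\ge\delta/n$. Then apply Lemma~\ref{l:key}
and rescale $\delta$.

For the last claim, note that $\min\{d,d_A+2\}=m+1$. If
$k\ge(1+\frac1\epsilon)(m+1)$, then $\delta=1/k$ gives the ratio
$(1+\frac1k)\frac k{k-m}\le\frac k{k-m-1}\le1+\epsilon$.
\end{proof}

For Theorem~\ref{t:spectral} we follow the largest root of
$\chi_{U,W}(y)=Z_{U,W}(A+yM_w)$. At a feasible state this polynomial has degree
$d$ and a positive leading coefficient. The next lemma, proved in
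Appendix~\ref{a:proofs}, says that these polynomials form an interlacing family.

\begin{lemma}\label{l:interlace}
At every feasible state, $\chi_{U,W}$ is real-rooted. For every $i\in W$, some
feasible child has a polynomial whose largest root is at most that of
$\chi_{U,W}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:spectral}]
Set
\[
s=\sqrt{\frac{\bar d}{k+1}},\qquad\theta=\frac{(k+1)(1-s)}k,\qquad
\gamma=\theta(1-s)=\frac{(\sqrt{k+1}-\sqrt{\bar d}\,)^2}k .
\]
Since $1\le\bar d<k+1$, we have $0<\theta<1$. Take $p=\theta w$ and
$\lambda_i=p_i/(1-p_i)$.

Let $y>-\gamma$ and $H=A+yM_w$. The matrix $H$ may be indefinite, but
$H+\Sigma_p\succeq(\theta+y)M_w$ and $\theta+y>\theta s>0$. So
Lemma~\ref{l:gen} applies, and
\[
\tr K_H\le\theta k+\frac{\theta\bar d}{\theta+y}<(k+1)(1-s)+\frac{\bar d}s=k+1 .
\]
By Lemma~\ref{l:coef}(i) and \eqref{eq:kernel}, we have
$\chi_{\emptyset,[n]}(y)=Z(H)>0$. Thus the largest root of $\chi_{\emptyset,[n]}$
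is at most $-\gamma$. Applying Lemma~\ref{l:interlace} $n$ times leads to a set
$S$ of size $k$ for which every root of $\det(M_S+yM_w)$ is at most $-\gamma$.
Equivalently, $M_S\succeq\gamma M_w$.

For the algorithm, we compute the largest roots of the feasible children by
bisection, to accuracy $\delta/(2n)$, and move to the child with the smaller
value. All these roots lie in $[-1/w_{\min},0]$, because
$0\preceq M_S\preceq M_w/w_{\min}$ for every $S$. The result satisfies
$M_S\succeq(\gamma-\delta)M_w$.

If $k\ge12\max\{d_A,1\}/\epsilon^2$, then
$1/\gamma\le(1-\epsilon/\sqrt{12})^{-2}\le1+0.98\,\epsilon$. The last inequality
holds at $\epsilon=0$ and $\epsilon=1$, and in between by convexity. We choose
$w$ as in the proof of Theorem~\ref{t:q2}, take $\delta$ to be a small multiple
of $\epsilon$, and apply \eqref{eq:mono}.
\end{proof}

\section{Lower bounds}\label{s:lower}

We first add a proper prior to the integrality gap example of \cite{NST}. Let
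$\mathbf e_j$ denote the coordinate vectors. Fix an integer $s$ with
$2\le s\le\min\{d,k\}$, and let $L\to\infty$. Take $k$ copies of $L\mathbf e_j$
for each $j<s$, and $k$ copies of $\mathbf e_s$. Let $A$ be diagonal, with entry
$1/L$ in the first $s$ positions and $L$ in the others. Then $d_A\to s$. All the
matrices are diagonal, so the A-criterion coincides with the C-criterion for the
all-ones vector.

A set that misses one of the first $s-1$ directions has value at least $L$. Any
other set has value at least $1/(k-s+1+1/L)$. A fractional design can put weight
$1/L$ on each of these directions and the rest on $\mathbf e_s$, and its value
tends to $1/k$. Hence
\[
\liminf_{L\to\infty}\ \opt/\cp\ \ge\ \frac k{k-s+1}.
\]
For $s=d$ the same argument works with $A=0$.

To prove hardness, we replace the first $s-1$ directions by a covering problem.
We use the following theorem of Petrank \cite{Pet} on three-dimensional matching.
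There is a constant $\beta\in(0,1)$ such that, given a family of triples on $3r$
points, it is NP-hard to distinguish two cases:
\begin{itemize}\itemsep0pt
\item[] \textsc{Yes}: there are $r$ pairwise disjoint triples;
\item[] \textsc{No}: any collection of pairwise disjoint triples has size at most
$(1-\beta)r$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:hard}]
Suppose that $r+j$ triples cover all the points, and list them in any order.
There are exactly $3j$ repeated occurrences of points, so at most $3j$ triples
meet an earlier one. The others, at least $r-2j$ of them, are pairwise disjoint.
Hence in the \textsc{No} case every cover uses at least $r+\beta r/2$ triples.

Let $\kappa=\beta/96$, $d=3r+1$ and $k=\lfloor\beta r/(12\epsilon)\rfloor$. For
$\epsilon<\kappa$ we have $k\ge2r$ and
$k\ge\beta r/(24\epsilon)\ge\kappa d/\epsilon$. Let
$L=\lceil\sqrt{rk/\epsilon}\,\rceil$. The experiments are $L$ times the indicator
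vector of each triple, supported on the first $3r$ coordinates, together with $k$
copies of $\mathbf e_d$. Let $A=I$, let $c$ be the all-ones vector, and put
$v=1/(k-r+1)$. Note that $1/k\le v\le1/2$.

In the \textsc{Yes} case, $r$ disjoint triples and $k-r$ copies of $\mathbf e_d$
give
\[
c^\top M_S^{-1}c=\frac{3r}{1+3L^2}+v\le(1+\epsilon)v .
\]
In the \textsc{No} case, let $S$ be any set of size $k$. If its triples leave a
point uncovered, that coordinate is a $1\times1$ block of $M_S$ equal to $1$, so
$c^\top M_S^{-1}c\ge1\ge(1+6\epsilon)v$. Otherwise $S$ has at most
$k-r-\beta r/2$ copies of $\mathbf e_d$, and
\[
c^\top M_S^{-1}c\ge\frac1{k-r+1-\beta r/2}\ge\Big(1+\frac{\beta r}{2k}\Big)v
\ge(1+6\epsilon)v .
\]
Since $(1+\epsilon)^2<1+6\epsilon$, this proves the claim for C-optimality.

For A-optimality, let $Q=I+Lcc^\top$, so that $Q^2=I+b\,cc^\top$ with
$b=2L+L^2d$. Replace each $x_i$ by $Q^{-1}x_i$, and replace $A$ by $Q^{-2}$. The
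A-criterion of $S$ in the new instance is
\[
\tr(Q^2M_S^{-1})=b\,c^\top M_S^{-1}c+\tr(M_S^{-1}),
\]
and $0\le\tr(M_S^{-1})\le d\le b/L^2\le b\epsilon v$. So the optimum is at most
$(1+2\epsilon)bv$ in the \textsc{Yes} case and at least $(1+6\epsilon)bv$ in the
\textsc{No} case. Finally, $(1+\epsilon)(1+2\epsilon)<1+6\epsilon$.
\end{proof}

We leave open whether $d_A+1$ in Theorem~\ref{t:q2} can be replaced by $d_A-1$
when $d_A\ge2$.

\appendix
\section{Properties of fixed-size regularized DPPs}\label{a:proofs}

This appendix contains the three deferred proofs. The first uses the barrier
method of \cite{BSS}. The effect of differentiation on the barrier is known
\cite{MSSfree}, and we include a short derivation.

\begin{proof}[Proof of Lemma \ref{l:coef}]
Fix $\varphi>0$. Let $h$ be a nonconstant real-rooted polynomial with positive
leading coefficient and roots $r_l$. Call $b$ a \emph{barrier} for $h$ if $b$
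exceeds all the roots and
\[
\frac{h'(b)}{h(b)}=\sum_l\frac1{b-r_l}\le\varphi .
\]
In that case every root is at most $b'=b-1/\varphi$, and the inequality is strict
if $\deg h\ge2$.

We claim that if $\deg h\ge2$, then $b'$ is a barrier for $h'$. By Rolle's
theorem, $h'$ is real-rooted and $b'$ exceeds its roots. Put
$\alpha_l=1/(b'-r_l)>0$, so that $1/(b-r_l)=\alpha_l/(1+\alpha_l/\varphi)$. By
the Cauchy--Schwarz inequality,
\[
\Big(\sum_l\alpha_l\Big)^2
\le\sum_l\frac{\alpha_l}{1+\alpha_l/\varphi}\cdot\sum_l\alpha_l(1+\alpha_l/\varphi)
\le\varphi\sum_l\alpha_l+\sum_l\alpha_l^2 .
\]
Therefore
\[
\frac{h''(b')}{h'(b')}=\frac{(\sum_l\alpha_l)^2-\sum_l\alpha_l^2}{\sum_l\alpha_l}
\le\varphi ,
\]
which proves the claim.

Now let $g(t)=\prod_l(1+(t-1)q_l)$. Its degree $N$ is the number of positive
entries of $q$, and its leading coefficient is positive. Its roots $1-1/q_l$ are
less than $1$, and $g'(1)/g(1)=\mu$. By induction, for any positive
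$\varphi\ge\mu$ and any $0\le j<N$, the point $1-j/\varphi$ is a barrier for
$g^{(j)}$. Recall that $a_j(q)=g^{(j)}(0)/j!$.

(i) If $N=k$, then $a_k(q)$ is the leading coefficient. If $N>k$, take
$\varphi=\mu$ and $j=k$. All roots of $g^{(k)}$ are at most $1-(k+1)/\mu<0$, so
$g^{(k)}(0)>0$.

(ii) If $N<k$, then $a_k(q)=0$, while $a_{k-1}(q)$ is zero or the leading
coefficient. If $N\ge k$, then $\mu>0$ and hence $k\ge2$. Take $\varphi=j=k-1$.
Then $0$ is a barrier for $g^{(k-1)}$. This means that $a_{k-1}(q)>0$ and
$k\,a_k(q)\le(k-1)\,a_{k-1}(q)$.
\end{proof}

Next we compute the calibrated weights, using the dual of the maximum entropy
problem.

\begin{proof}[Proof of Lemma \ref{l:calibrate}]
Note that $1\le r\le n-1$. For $u\in\R^n$ put $\lambda_i=\exp(u_i)$ and
$\psi(u)=\log e_r(\lambda)-p^\top u$. The gradient of $\psi$ is
$\pi^{(r)}(\lambda)-p$. Its Hessian is the covariance of the indicator vector of
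$S\sim\nu_r$, so it lies between $0$ and $rI$. Adding a constant to all
coordinates of $u$ does not change $\psi$.

For $i\ne j$, the vector $p+\eta(\mathbf e_i-\mathbf e_j)$ lies in $[0,1]^n$ and
has sum $r$. It is therefore a convex combination of indicators of $r$-element
sets, and
\[
\psi(u)\ge\max_{|S|=r}\sum_{l\in S}u_l-p^\top u\ge\eta\max_{i,j}(u_i-u_j).
\]
Thus $\psi$ attains its minimum, and there $\pi^{(r)}(\lambda)=p$.

At the minimum we have $\Pr_{\nu_r}(j\in S\mid i\notin S)\ge p_j$, by the
monotonicity of $h_r(W)$ in $W$ shown in the proof of Lemma~\ref{l:monotone}.
Hence
\[
\frac{\lambda_i}{\lambda_j}
=\frac{\Pr_{\nu_r}(i\in S,\ j\notin S)}{\Pr_{\nu_r}(j\in S,\ i\notin S)}
\le\frac1{p_j(1-p_i)}\le\eta^{-2},
\]
so some minimizer lies in the box $[0,2\ln(1/\eta)]^n$. Both $\psi$ and its
gradient can be evaluated by expanding products of the factors $1+\lambda_it$.
The ellipsoid method therefore finds $u$ with
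$\psi(u)-\min\psi\le\eta^2\delta^2/(8r)$ in the stated time. The Hessian bound
gives
\[
\|\nabla\psi(u)\|^2\le2r\big(\psi(u)-\min\psi\big)\le(\eta\delta/2)^2 .
\]
So $\pi^{(r)}_i(\lambda)\ge(1-\delta/2)p_i\ge p_i/(1+\delta)$ for all $i$.
\end{proof}

The last proof uses two standard facts. A polynomial is \emph{stable} if it does
not vanish when all its variables have positive imaginary part.
\begin{enumerate}
\item[(F1)] Differentiating a stable polynomial, or setting one of its variables
to a real number, gives a stable polynomial or zero \cite[Lemma 2.4]{Wag}.
\item[(F2)] Let $g_0,g_1$ be real polynomials of the same degree with positive
leading coefficients, all of whose convex combinations are real-rooted. Then one
of them has largest root at most that of $g_0+g_1$
\cite[Lemmas 4.2 and 4.5]{MSS}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{l:interlace}]
By \eqref{eq:gen}, the polynomial
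$\Psi(t,y)=\sum_{J\subseteq W}t^{|J|}\lambda^J\det(M_{U\cup J}+yM_w)$ equals
\[
\prod_{i\in W}(1+\lambda_it)\cdot
\det\Big(M_U+yM_w+\sum_{i\in W}\frac{\lambda_it}{1+\lambda_it}x_ix_i^\top\Big).
\]
Let $t$ and $y$ have positive imaginary parts. Then so does each
$\lambda_it/(1+\lambda_it)$. The matrix above is thus complex symmetric with
positive definite imaginary part, and hence nonsingular. So $\Psi$ is stable.

The polynomial $\chi_{U,W}$ is a positive multiple of
$\partial_t^{\,k-|U|}\Psi(0,y)$, and it is nonzero at a feasible state. By (F1) it
is stable. Its coefficients are real, so it is real-rooted.

If only one child is feasible, then by \eqref{eq:split} its polynomial is a
positive multiple of $\chi_{U,W}$. Suppose both are feasible. Their polynomials
do not depend on $\lambda_i$, and we have shown that the combination
\eqref{eq:split} is real-rooted for every $\lambda_i>0$. Hence (F2) applies to
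the two terms of \eqref{eq:split}.
\end{proof}

\end{document}
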